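# PARAMETRIC RATE OR ADAPTATION: A LOWER BOUND FOR DENSITY ESTIMATORS BASED ON THE OCCUPATION MEASURE OF A MIXING PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary density of a process observed on $[0,T]$ can be estimated at rate $1/T$ for regular ergodic diffusions, and adaptively at a nonparametric rate for general mixing processes. In both cases the usual estimators are functions of the occupation measure. We prove that no such function does both, even when a geometric $\beta$-mixing rate is known. For each large $T$, we build a geometrically mixing process with continuous paths and uniform marginal, whose occupation measure is close in total variation to that of a reflected diffusion with unit volatility and a random, non uniform, stationary density. We then study the sum of two maximal quadratic risks. One is taken over these diffusions, with density between $1/2$ and $2$. The other is taken over the processes with uniform marginal and a fixed, small enough, geometric mixing rate. For estimators based on the occupation measure, the sum is at least of order $1/\ln^3T$. Its optimal order is $T^{-2a/(2a+1)}$ if the density of the diffusion lies in a Besov ball of regularity $0<a\le1$. For unrestricted estimators and no regularity bound, the optimal order is $\ln T/T$.

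**Mathematics Subject Classification.** 62G07, 62M05, 60J55.

*Keywords and phrases:* Adaptive estimation, lower bound, mixing processes, continuous time, local time, Ray–Knight theorem.

## 1. Introduction

Let $(X_t)$ be a strictly stationary process with values in $[0,1]$ and marginal density $f$, observed for $0\le t\le T$. We measure the quality of an estimator by $\mathbb E\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $\mathbb L_2([0,1])$. Kernel, projection, wavelet and local time estimators use the path only through its occupation measure
$$\mu_T=\frac1T\int_0^T\delta_{X_t}\,dt .$$
We ask how much is lost by this reduction.

Two theories are available. Castellana and Leadbetter [7] found a condition on the joint densities, called [CL] below, under which the rate is $1/T$. Leblanc [15] and Kutoyants [14] treated ergodic diffusions, Bosq and Davydov [6] the local time estimator, and Comte and Merlevède [9] projection estimators. Extensions to other Markov processes are due to Amorino and Nualart [1] and to Dexheimer, Strauch and Trottner [10]. Blanke and Bosq [5] described intermediate minimax rates.

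When only mixing is assumed, Comte and Merlevède [8] proved that a penalized projection estimator attains the rate $T^{-2a/(2a+1)}$ without knowledge of the regularity $a$. They set [CL] aside as a separate problem, and they discussed calibrating the penalty from the data. In discrete time, Lerasle [16, 17] sharpened their inequalities and obtained leading constants tending to one with block-resampling penalties.

It is natural to hope that a better calibration would merge the two theories. The resulting estimator would be adaptive for all geometrically mixing processes, and would reach the rate $1/T$ whenever the process is a diffusion. We show that this is impossible for any function of $\mu_T$. For instance, suppose that such an estimator has maximal risk $O(1/T)$ over the reflected diffusions with unit volatility and drift bounded by $1$. Then its maximal risk over geometrically mixing processes with *uniform* marginal is at least of order $T^{-2/3}(\ln T)^{-1/3}$, while the estimator of [8] has risk $O(1/T)$ there. On the other hand, the occupation measures of two separated time windows suffice to merge the theories, at the price of an additive term $\ln T/T$. This price cannot be avoided.

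The lower bounds in [1, 5, 14] concern one class of processes at a time. They do not distinguish the path from its occupation measure, and we know of no published separation of this kind. The closest results in spirit are Bakushinskii's theorem [4] on regularization without knowledge of the noise level, and Arlot's proof [2] that penalties depending only on the dimension can be suboptimal in heteroscedastic regression. Our difficulty is that $\mu_T$ is a very rich statistic. It reveals the whole local time, including its quadratic variation in space, and all of this has to be imitated.

The proof combines the Ray–Knight theorem, the skew product decomposition of two squared Bessel processes (see Warren and Yor [20]), and a coupling by feedback and change of measure of the type used by Hairer, Mattingly and Scheutzow [13].

Section 2 describes the processes and the estimators. Section 3 contains the results on occupation measures and Section 4 those on general estimators. Section 5 draws consequences for the choice of penalties. The proofs are in Section 6.

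## 2. The framework

The letters $c,C$ denote positive constants which do not depend on $T$ and may change from line to line. We write $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$.

### 2.1. Mixing assumptions

All processes are measurable and strictly stationary. The coefficient $\beta_t$ is the total variation distance between the joint law of $(X_s)_{s\le0}$ and $(X_s)_{s\ge t}$ and the product of their laws. We use two conditions.

**[GEO]** (with rate $\theta>0$) $\beta_t\le e^{-\theta t}$ for all $t\ge0$.

**[CL]** (with bound $H$) For $t>0$, the pair $(X_0,X_t)$ has a density $f_t$, and
$$\sup_{x,y}\int_0^\infty|f_t(x,y)-f(x)f(y)|\,dt\le H .$$

### 2.2. Two families of mixing processes

**(1) Reflected diffusions.** Let $\mathcal F$ be the set of $C^1$ densities on $[0,1]$ with $1/2\le f\le2$. For $f\in\mathcal F$, let $\mathbb P_f$ be the law of the stationary solution of
$$dX_t=\frac{f'}{2f}(X_t)\,dt+dW_t ,$$
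reflected at $0$ and $1$. Its marginal density is $f$.

**(2) A diffusion with hidden traps.** Fix a smooth unimodal function $\chi\ge0$, supported by $[1/3,2/3]$, with maximum $1/4$ and such that $|\chi'|\le C\chi\ln^2\chi$. A multiple of $\exp\{-1/[(t-1/3)(2/3-t)]\}$ will do.

Let $0<\eta\le1/2$ and let $d\ge1$ be an integer. Put $h=\eta/d$ and $x_k=1-\eta+kh$ for $0\le k\le d$. On the $k$-th *cell* $[x_{k-1},x_k]$, set
$$\kappa(x)=\chi\big((x-x_{k-1})/h\big),\qquad K(x)=h^2+\kappa(x).$$
Thus $h^2\le K\le1/2$. Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_d)$ have independent Bernoulli$(h^2)$ coordinates. Define $m(x,\varepsilon)=1$ for $x\le x_0$ and, on the $k$-th cell,
$$m(x,\varepsilon)=\frac{K(x)}{h^2}\ \text{ if }\varepsilon_k=1,\qquad m(x,\varepsilon)=\frac{1-K(x)}{1-h^2}\ \text{ if }\varepsilon_k=0 .$$

Identify $(x,\varepsilon)$ with $(x,\varepsilon')$ when, for some $k\ge0$, $x\le x_k$ and the first $k$ coordinates of $\varepsilon$ and $\varepsilon'$ agree. This gives a finite metric tree, made of a trunk $[0,x_0]$ and $d$ generations of binary branchings. Let $\pi$ be the image on the tree of the probability measure $m(x,\varepsilon)\,dx\,\mathbb P(d\varepsilon)$. Let $Y$ be the stationary $\pi$-reversible diffusion with Dirichlet form
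$$\mathcal E(F)=\frac12\int F'^2\,d\pi \tag{2.1}$$
(see [11, 12]). We denote by $\mathbb P_*$ the law of the height $X$ of $Y$, that is, of its coordinate $x$.

The process $X$ has continuous paths. Its marginal is uniform, because $\mathbb E\,m(x,\varepsilon)=1$ for every $x$. In words, each excursion above $x_{k-1}$ chooses with probability $h^2$ a branch which contains a deep potential well.

**Proposition 2.1.** *There is a universal constant $\theta_0>0$ such that all the processes of both families satisfy* [GEO] *with rate $2\theta_0$. Those of the first family satisfy* [CL] *with $H=16$.*

From now on, $\theta\in(0,\theta_0]$ is fixed and known. Larger rates can be reached by a linear change of time, which multiplies the volatility by a constant. Let $\mathcal G$ be the class of processes satisfying [GEO] with rate $\theta$ and having a marginal density $f\le2$. Let $\mathcal U\subset\mathcal G$ consist of those with $f=1$.

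### 2.3. Models and estimators

Let $S_j$ be spanned by the functions $\cos(\pi kx)$, $0\le k<2^j$. We denote by $f_j$ the orthogonal projection of $f$ on $S_j$. The projection estimator $\hat f_j$ minimizes $\|t\|^2-2\int t\,d\mu_T$ over $t\in S_j$. For $a>0$, put
$$\mathbb B(a)=\{f:\ \|f-f_j\|\le2^{-ja}\text{ for all }j\ge0\}.$$
This is a ball of the Besov space $\mathcal B_{a,2,\infty}$ for the even periodic extension of $f$.

An *occupation estimator* is a measurable function of $\mu_T$ with values in $\mathbb L_2$. It may depend on $T$, on $\theta$ and on the classes under study. The penalized estimator $\tilde f$ of [8] is an example. By Theorem 3.1 and Remark 3.1 of [8], with a penalty proportional to $2^j/(\theta T)$, it satisfies, uniformly over $\mathcal G$,
$$\mathbb E\|\tilde f-f\|^2\le\inf_{2^j\le T}\Big(3\|f-f_j\|^2+C\frac{2^j}T\Big). \tag{2.2}$$

For any estimator $\hat f$ and any $\mathcal H\subset\mathcal F$, we set
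$$R_T(\hat f,\mathcal H)=\sup_{f\in\mathcal H}\mathbb E_f\|\hat f-f\|^2,\qquad U_T(\hat f)=\sup_{\mathcal U}\mathbb E\|\hat f-1\|^2 .$$

### 2.4. Sketch of proof

As a function of the space variable, the local time of a diffusion is a continuous branching process with growth rate $f'/f$. Under $\mathbb P_*$, it is the total size of a population with two types, one for each kind of branch. Its growth rate is then a function of the proportions of the two types.

In each cell, the type with the well starts from the tiny proportion $h^2$ and is then amplified. This creates relative fluctuations of order $\sqrt{d/T}$. The noise which drives the proportions is orthogonal to the noise which drives the total size. The proportions therefore act almost as an independent random environment, that is, as a random density $f$.

They are not exactly independent, because their volatility depends on the total size. We remove this dependence by a change of measure whose entropy is of order $d\ln^2d/T$.

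## 3. Results for occupation estimators

### 3.1. General result

**Theorem 3.1.** *Fix $\eta\in(0,1/2]$. Let $d=d_T$ be integers such that $d\to\infty$ and $d\ln^2T/T\to0$, and put $r=\sqrt{d/T}$. For $T$ large, there is a probability measure $\Pi_T$ on $\mathcal F$ such that, $\Pi_T$-almost surely,*
$$cr\le\|f-1\|\le Cr,\qquad\|f'\|\le Cdr,\qquad\|f-1\|_\infty+\frac{\|f'\|_\infty}d\le Cr\sqrt{\ln T}, \tag{3.1}$$
*where $c$ and $C$ depend only on $\eta$, and*
$$\limsup_{T\to\infty}\Big\|\mathbb P_*(\mu_T\in\cdot)-\int\mathbb P_f(\mu_T\in\cdot)\,\Pi_T(df)\Big\|_{TV}\le2\eta . \tag{3.2}$$

**Remark 3.1.** The process $\mathbb P_*$ depends on $T$ through $d$, as is usual in minimax bounds. Its mixing bound does not.

### 3.2. Adaptation to unknown smoothness

**Theorem 3.2.** *For $T$ large enough, every occupation estimator $\hat f$ satisfies the following inequalities.*

(i) *For fixed $0<a\le1$,*
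$$R_T(\hat f,\mathcal F\cap\mathbb B(a))+U_T(\hat f)\ge c\,T^{-2a/(2a+1)} .$$

(ii) *If $\mathcal F_1$ is the set of $f\in\mathcal F$ whose drift satisfies $|f'/(2f)|\le1$, then*
$$R_T(\hat f,\mathcal F_1)+U_T(\hat f)\ge c\,T^{-2/3}(\ln T)^{-1/3}.$$

(iii) *Without a regularity bound,*
$$R_T(\hat f,\mathcal F)+U_T(\hat f)\ge c\,(\ln T)^{-3}.$$

The uniform density belongs to every ball $\mathbb B(a')$. So, by (i), an occupation estimator which improves on the rate $T^{-2a/(2a+1)}$ for diffusions of regularity $a\le1$ cannot attain the rate $T^{-2a'/(2a'+1)}$ over $\mathcal G$ for any $a'>a$.

Bound (i) is sharp, and it is the only constraint.

**Proposition 3.1.** *Let $0<a\le1$, and let $r_T,u_T\ge1/T$. There exist occupation estimators with*
$$R_T(\hat f,\mathcal F\cap\mathbb B(a))=O(r_T)\quad\text{and}\quad U_T(\hat f)=O(u_T)$$
*if and only if $T^{-2a/(2a+1)}=O(r_T+u_T)$.*

**Remark 3.2.** We do not treat $a>1$ in (i). We do not claim that the logarithmic factors in (ii) and (iii) are optimal.

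## 4. A result for general estimators

We now use the order of time, through the classical hold-out device (see Massart [18]). Compute two estimators from the window $[0,T/3]$, and truncate both to $[0,2]$:

- $\hat g_1$ is an arbitrary estimator;
- $\hat g_2$ is the pointwise upper limit of the dyadic histograms. It is the local time estimator when a local time exists.

Let $f^\star$ be the one which gives the smaller value to
$$\|t\|^2-\frac6T\int_{2T/3}^Tt(X_s)\,ds .$$

**Theorem 4.1.** *Let $T$ be large enough.*

(i) *Under* [CL] *with $f\le2$, we have $\mathbb E\|f^\star-f\|^2\le(78H+2)/T$.*

(ii) *Uniformly over $\mathcal G$, we have $\mathbb E\|f^\star-f\|^2\le3\,\mathbb E\|\hat g_1-f\|^2+C\ln T/T$.*

(iii) *If the infimum is taken over all estimators based on the path, then*
$$c\,\frac{\ln T}T\le\inf_{\hat f}\big[R_T(\hat f,\mathcal F)+U_T(\hat f)\big]\le C\,\frac{\ln T}T .$$

Take for $\hat g_1$ the estimator in (2.2). Then $f^\star$ has rate $1/T$ under [CL], and rate $T^{-2a/(2a+1)}$ over the processes of $\mathcal G$ with $f\in\mathbb B(a)$, for every $a>0$. Comparing part (iii) with Theorem 3.2(iii), we see that reducing the path to $\mu_T$ multiplies the optimal sum of risks by at least $cT/\ln^4T$.

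## 5. Some consequences for the penalty

Two ways of choosing the penalty are discussed, in discrete time, in Section 5 of [8]. The first locates a jump of the selected dimension, and is now called the slope heuristics (see Arlot [3]). The second estimates covariances at positive lags.

In continuous time, the first method gives an occupation estimator, whatever deterministic shape is used for the penalty. So does any rule which only compares the $\hat f_j$ with each other or thresholds their coefficients. None of these rules can follow the true variance of the projection estimators.

**Corollary 5.1.** *Assume that an occupation estimator satisfies, for every process of $\mathcal G$,*
$$\mathbb E\|\hat f-f\|^2\le C_T\Big(\inf_{2^j\le T}\mathbb E\|\hat f_j-f\|^2+\frac1T\Big).$$
*Then $C_T\ge c\sqrt T$ for $T$ large.*

*Proof.* On $\mathcal U$ the infimum is zero, since $\hat f_0=1$. Under $\mathbb P_f$ with $f\in\mathcal F\cap\mathbb B(1/2)$, the largest model has squared bias at most $2/T$. Its variance is at most $32/T$, by Proposition 2.1 and Lemma 6.1 below. Theorem 3.2(i) with $a=1/2$ gives $C_T/T\ge cT^{-1/2}$. □

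The covariance penalty of [8] and the block-resampling penalties of [17] use the order of the data, so this obstruction does not apply to them.

## 6. Proofs

### 6.1. Two useful results

The first lemma is essentially known (see [6, 9]).

**Lemma 6.1.** *Under* [CL], *$\mu_T$ has almost surely a density $\hat f_\infty\in\mathbb L_2$, and $\mathbb E\|\hat f_\infty-f\|^2\le2H/T$.*

*Proof.* For every interval $I$, we have $\operatorname{Var}\mu_T(I)\le2H|I|^2/T$. Hence each dyadic histogram has integrated variance at most $2H/T$. These histograms form a martingale in the space variable. By monotone convergence, this martingale is almost surely bounded in $\mathbb L_2$, and its limit satisfies the stated bound. □

The second lemma gathers classical facts from Chapter XI of Revuz and Yor [19]. Local times are always occupation densities with respect to length.

**Lemma 6.2.** *Let $m$ be positive and $C^1$ on a compact interval. Consider the reflected diffusion with generator $(mF')'/(2m)$, started at the left end and stopped when its local time there reaches $y$. Its local time $L(x)$ starts from $y$ and solves*
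$$dL=\frac{m'}mL\,dx+2\sqrt L\,dB, \tag{6.1}$$
*where $B$ is a Brownian motion indexed by $x$. A sum of independent solutions of (6.1) is again a solution. If $m$ is constant and the interval has length $b$, then*
$$\mathbb E\exp\Big(-\lambda\int L\Big)=e^{-y\Phi(\lambda)},\qquad\Phi(\lambda)=\tfrac12\sqrt{2\lambda}\tanh\big(b\sqrt{2\lambda}\big). \tag{6.2}$$

For constant $m$, these are the second Ray–Knight theorem and standard properties of the squared Bessel process $Z$ of dimension $0$. In general, a change of scale and speed gives $L(x)=m(x)Z(\int^x1/m)$, which solves (6.1).

### 6.2. Proof of Proposition 2.1

**A Poincaré inequality.** We first show that, on the tree,
$$\int(F-F(x_0))^2\,d\pi\le8\int F'^2\,d\pi . \tag{6.3}$$
On the trunk this is immediate. For $x$ in the $k$-th cell, write
$$F(x,\varepsilon)-F(x_0)=[F(x_{k-1},\varepsilon)-F(x_0)]+[F(x,\varepsilon)-F(x_{k-1},\varepsilon)],$$
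and recall that $1/2\le m\le h^{-2}$.

The square of the first bracket is at most $2\int_{x_0}^1F'^2m\,dx$. This bracket does not depend on $\varepsilon_k$, and the mean of $m(x,\varepsilon)$ over $\varepsilon_k$ is $1$. The square of the second bracket is at most $2h\int_{\rm cell}F'^2m\,dx$, and $\int_{\rm cell}m\,dx\le1/h$. So each squared bracket has $\pi$-integral at most $2\int_{x>x_0}F'^2d\pi$. This proves (6.3).

For $\mathbb P_f$, the Dirichlet form is (2.1) with $d\pi=f\,dx$, and $(F(x)-F(x'))^2\le2\int F'^2d\pi$ for all $x,x'$. Thus both families satisfy a Poincaré inequality with a universal constant.

**Mixing.** Let $S$ be the meeting time of two independent stationary copies of the Markov process under study. The coupling inequality gives $\beta_t\le\mathbb P(S>t)$. The pair killed at time $S$ has a self-adjoint semigroup (see [12], Section 4.4). Therefore $\mathbb P(S>t)\le e^{-\lambda t}$, where $\lambda$ is the infimum of
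$$\frac12\int|\nabla F|^2d\pi^{\otimes2}\Big/\int F^2d\pi^{\otimes2}$$
over the Lipschitz functions $F$ which vanish on the diagonal.

Let $F$ be such a function, with mean $\bar F$. By tensorization, $\operatorname{Var}F\le C\int|\nabla F|^2d\pi^{\otimes2}$. On the square $\Sigma=[0,1/2]^2$, the density of $\pi^{\otimes2}$ lies in $[1/4,4]$. Integrating from the diagonal thus gives $\int_\Sigma F^2d\pi^{\otimes2}\le C\int|\nabla F|^2d\pi^{\otimes2}$. Finally,
$$\bar F^2\,\pi^{\otimes2}(\Sigma)\le2\int_\Sigma F^2d\pi^{\otimes2}+2\operatorname{Var}F .$$
Hence $\lambda$ is bounded below by a universal constant, which we call $2\theta_0$.

**Condition [CL].** Under $\mathbb P_f$, the eigenfunction expansion reads
$$f_t(x,y)-f(x)f(y)=f(x)f(y)\sum_{k\ge1}e^{-\lambda_kt}e_k(x)e_k(y).$$
Moreover,
$$\sum_{k\ge1}\frac{e_k(x)^2}{\lambda_k}=\sup\Big\{F(x)^2:\int F\,d\pi=0,\ \mathcal E(F)\le1\Big\}\le4 .$$
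The Cauchy–Schwarz inequality and $f\le2$ give $H=16$. □

### 6.3. Proof of Theorem 3.1

Constants may now depend on $\eta$. Put
$$p=K(1-K),\qquad\rho=(hT)^{-1/2}=r/\sqrt\eta,\qquad\omega=C_0h^{-1}\ln^2(1/h).$$
Consider separately the sets $\{\kappa\ge h^2\}$ and $\{\kappa<h^2\}$ in the bound $|\chi'|\le C\chi\ln^2\chi$. For $C_0$ and $T$ large, we obtain
$$|p'|\le|K'|\le\omega p,\qquad p\ge K/2\ge h^2/2,\qquad\int_{\rm cell}|K'|=\frac12 . \tag{6.4}$$
The assumptions on $d$ imply that $\omega=o(T)$, $\rho\sqrt{\ln T}\to0$ and $T^{-1/2}=o(\rho)$.

Fix $A>0$. All the estimates below are uniform in $y$ such that $|y-T|\le A\sqrt T$.

Start the process at $x_0$ and stop it when its local time at $x_0$ reaches $y$. We denote by $Q_y^*$ the law of the resulting local time of $X$ on $[x_0,1]$ for the process with traps. We denote by $Q_y^f$ the same law for the diffusion with density $f$. By Lemma 6.2, $Q^f_y$ is given by (6.1) with $m=f$.

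#### 6.3.1. The local time of the process with traps

The excursions of $Y$ from a vertex into the adjacent edges form independent Poisson processes, run by a common local time. At the vertex, the occupation densities along the lower edge and the two upper edges are proportional to the densities of $\pi$. They are thus in the ratio $1:h^2:1-h^2$.

The upward excursion processes at the vertices of height $x_{k-1}$ are independent of each other and of the process watched below that height. The latter determines the stopping rule. If we erase the time spent above the top of an edge, the excursions into that edge become those of a reflected diffusion. So, given the local times below $x_{k-1}$, the local times along the edges of the $k$-th cell are independent solutions of (6.1).

Let $L^i$ be their sum over the edges with $\varepsilon_k=i$, and let $L=L^0+L^1$. By additivity, on each cell,
$$dL^1=\frac{K'}KL^1dx+2\sqrt{L^1}\,dB^1,\qquad dL^0=-\frac{K'}{1-K}L^0dx+2\sqrt{L^0}\,dB^0,$$
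with independent Brownian motions $B^0,B^1$. The function $L$ is continuous, and $L^1=h^2L$ at the left end of each cell.

Put $u=L^1/L$ and $v=(u-K)/p$. Define independent Brownian motions by
$$dB=\sqrt u\,dB^1+\sqrt{1-u}\,dB^0,\qquad d\tilde B=\sqrt{1-u}\,dB^1-\sqrt u\,dB^0 .$$
As long as $L^0L^1>0$, Itô's formula gives
$$dL=K'vL\,dx+2\sqrt L\,dB,\qquad du=\frac{K'}pu(1-u)\,dx+2\sqrt{\frac{u(1-u)}L}\,d\tilde B .$$
We have $u(1-u)=p\,q(v)$, where
$$q(v)=(1+(1-K)v)(1-Kv)=1+(1-2K)v-pv^2 .$$
Since also $du=K'(1+(1-2K)v)\,dx+p\,dv$, it follows that
$$dv=-K'v^2dx+2\sqrt{\frac{q(v)}{pL}}\,d\tilde B .$$

We pass to $\ell=\ln(L/T)$ and truncate the coefficients. Let $\bar z$ be the projection of a real number $z$ on $[-1/2,1/2]$, and set
$$s(\ell)=2\big(Te^{\bar\ell}\big)^{-1/2},\qquad\sigma(v,\ell)=s(\ell)\sqrt{q(\bar v)/p}\,.$$
Uniformly in all the variables,
$$s^2\asymp\frac1T,\qquad\sigma^2\asymp\frac1{pT},\qquad|\sigma(v,\ell)-\sigma(w,g)|^2\le C\,\frac{(v-w)^2+(\ell-g)^2}{pT}. \tag{6.5}$$

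Consider on $[x_0,1]$ the two systems
$$d\ell=\big(K'\bar v-\tfrac12s(\ell)^2\big)dx+s(\ell)\,dB,\qquad dv=-K'\bar v^2dx+\sigma(v,\ell)\,d\tilde B, \tag{I}$$
$$d\ell=\big(K'\bar w-\tfrac12s(\ell)^2\big)dx+s(\ell)\,dB,\qquad dw=-K'\bar w^2dx+\sigma(w,g)\,d\tilde B,\qquad dg=K'\bar w\,dx . \tag{II}$$
The initial values are $\ell(x_0)=\ln(y/T)$ and $g(x_0)=0$. The variables $v$ and $w$ restart from $0$ at the left end of each cell. The coefficients are bounded and Lipschitz, so both systems have unique strong solutions.

Under (I), $Te^\ell$ evolves as under $Q_y^*$ until $|\ell|$ or $|v|$ reaches $1/2$.

Under (II), the pair $(w,g)$ is a function of $\tilde B$ alone, and its law does not depend on $y$. Extend $g$ by $0$ on $[0,x_0]$ and put
$$f=e^g\Big/\int_0^1e^g .$$
This density is $C^1$, because $K'$ vanishes near the points $x_k$. Given $f$, the process $Te^\ell$ evolves as under $Q^f_y$ until $|\ell|$ reaches $1/2$.

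#### 6.3.2. The random density

**Lemma 6.3.** *With probability tending to one, the solution of* (I) *satisfies $\sup(|\ell|\vee|v|)<1/2$, and the density $f$ defined by* (II) *satisfies (3.1).*

*Proof.* Consider (I). Let $V_k$ and $M_k$ be the suprema over the $k$-th cell of $|v|$ and of $|\int_{x_{k-1}}^x\sigma\,d\tilde B|$. Since $\bar v^2\le|v|/2$, (6.4) gives $V_k\le M_k+V_k/4$. The bracket of the stochastic integral is at most $Ch/(h^2T)=C\rho^2$. By the exponential martingale inequality, conditionally on the preceding cells,
$$\mathbb P(V_k>z\rho\mid\text{past})\le2e^{-cz^2},\qquad z>0. \tag{6.6}$$
Hence $\sup|v|\le C\rho\sqrt{\ln T}=o(1)$ with probability tending to one.

Until $|\ell|$ or $|v|$ reaches $1/2$, Itô's formula gives
$$d\big[e^\ell(1-\kappa v)\big]=e^\ell\big[(1-\kappa v)s\,dB-\kappa\sigma\,d\tilde B\big].$$
The restarts create no jump, since $\kappa(x_k)=0$. As $\kappa^2\le p$, this martingale has bracket at most $C/T$. It starts from $y/T=1+o(1)$. Therefore, with probability tending to one, $e^\ell=1+o(1)$ up to the exit time, and no exit occurs.

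The same argument applies to $(w,g)$, without the term in $dB$. Let $V_k$ now denote the supremum of $|w|$ over the $k$-th cell; it satisfies (6.6). With probability tending to one, no truncation is active and, on $[x_0,1]$,
$$e^g-1=\frac{\kappa w+N}{1-\kappa w},\qquad g'=K'w, \tag{6.7}$$
where $N$ is a martingale with $\sup|N|=O_{\mathbb P}(T^{-1/2})=o_{\mathbb P}(\rho)$. Since $|K'|\le C/h$, the supremum bounds in (3.1) follow.

For the $\mathbb L_2$ bounds, put $\xi_k=h^{-1}\int_{\rm cell}\kappa^2w^2\le V_k^2$, and let $\mathbb E_k$ be the expectation given the preceding cells. By (6.6), $\mathbb E_kV_k^4\le C\rho^4$. On the first third of a cell, $p\le h^2$. Hence, for $x$ in the support of $\kappa$,
$$\mathbb E_kw(x)^2\ge\frac12\,\mathbb E_k\int_{x_{k-1}}^x\sigma^2-\mathbb E_kV_k^4\ge c\rho^2-C\rho^4 .$$
For $T$ large, we get $c\rho^2\le\mathbb E_k\xi_k\le\mathbb E_kV_k^2\le C\rho^2$.

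By orthogonality of martingale differences, the averages over $k$ of $\xi_k$ and of $V_k^2$ differ from the averages of their conditional means by $O_{\mathbb P}(\rho^2/\sqrt d)$. So, with probability tending to one,
$$c\rho\le\|\kappa w\|\le\|w\|\le C\rho .$$
By (6.7), $c\rho\le\|e^g-1\|\le C\rho$ and $\|g'\|\le C\rho/h$. This gives the upper bounds in (3.1).

Finally, $f$ is constant on $[0,1/2]$, so $|f(0)-1|\le\sqrt2\|f-1\|$. Thus
$$f(0)\|e^g-1\|=\|f-f(0)\|\le(1+\sqrt2)\|f-1\|,$$
which gives the lower bound. □

We define $\Pi_T$ as the law of $f$ conditioned on (3.1). It depends neither on $y$ nor on $A$. For $T$ large, it is carried by $\mathcal F$.

#### 6.3.3. Comparison of the two systems

**Lemma 6.4.** *Uniformly in $|y-T|\le A\sqrt T$, we have $\|Q^*_y-\int Q_y^f\,\Pi_T(df)\|_{TV}\to0$.*

*Proof.* Let $(\ell,v)$ solve (I) under a probability $\mathbb P$. On the same space, define $(w,g)$, with the same initial values and restarts as in (II), by
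$$dw=\big[-K'\bar v^2+\omega(v-w)\big]dx+\sigma(w,g)\,d\tilde B,\qquad dg=K'\bar w\,dx .$$
The difference $\Delta=v-w$ starts from $0$ in each cell and satisfies
$$d\Delta=-\omega\Delta\,dx+[\sigma(v,\ell)-\sigma(w,g)]\,d\tilde B . \tag{6.8}$$

The triple $(\ell,w,g)$ solves (II) with $dB$ and $d\tilde B$ replaced by $dB+\alpha_1dx$ and $d\tilde B+\alpha_2dx$, where
$$\alpha_1=\frac{K'(\bar v-\bar w)}{s(\ell)},\qquad\alpha_2=\frac{K'(\bar w^2-\bar v^2)+\omega\Delta}{\sigma(w,g)} .$$
By (6.4) and (6.5),
$$\alpha_1^2+\alpha_2^2\le CT\omega^2p\,\Delta^2 . \tag{6.9}$$

For fixed $T$, the diffusion coefficient in (6.8) is bounded. So $\Delta(x)$ is sub-Gaussian uniformly in $x$, and Novikov's condition holds on all short enough intervals. By Girsanov's theorem, there is a probability $\mathbb Q$ under which $(\ell,w,g)$ has the law of the solution of (II), and
$$\mathrm{KL}(\mathbb P,\mathbb Q)=\frac12\,\mathbb E\int_{x_0}^1(\alpha_1^2+\alpha_2^2)\,dx . \tag{6.10}$$

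To bound this entropy, put $\phi(x)=p(x)\,\mathbb E\Delta(x)^2$ and $D=\sup_x\mathbb E(\ell(x)-g(x))^2$, which is finite. By (6.4), (6.5) and (6.8), on each cell,
$$\phi'\le\omega\phi-2\omega\phi+\frac{C\phi}{pT}+\frac{CD}T .$$
Now $1/(pT)\le2/(h^2T)=o(\omega)$. For $T$ large, we get $\phi'\le-\omega\phi/2+CD/T$. As $\phi$ starts from $0$ in each cell,
$$\sup\phi\le\frac{CD}{\omega T}. \tag{6.11}$$

On the other hand,
$$\ell(x)-g(x)=\ln\frac yT+\int_{x_0}^xK'(\bar v-\bar w)-\frac12\int_{x_0}^xs^2+\int_{x_0}^xs\,dB .$$
Using (6.4) and then (6.11), we obtain
$$D\le C\,\frac{1+A^2}T+C\omega^2\sup\phi\le C\,\frac{1+A^2}T+C\,\frac\omega T\,D .$$
Since $\omega=o(T)$, this gives $D\le C(1+A^2)/T$. Combining (6.9), (6.10) and (6.11),
$$\mathrm{KL}(\mathbb P,\mathbb Q)\le C\omega D\le C(1+A^2)\frac\omega T\longrightarrow0 .$$

By Pinsker's inequality, the laws of $\ell$ under (I) and (II) are at total variation distance $o(1)$. By Lemma 6.3, it follows that $\sup|\ell|<1/2$ with probability tending to one under (II) also. So removing the truncations changes both laws by $o(1)$. Conditioning $f$ on (3.1) also costs $o(1)$. □

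#### 6.3.4. Return to the fixed horizon

Let $L_T$ be the local time of $X$ at time $T$, so that $\mu_T(dx)=T^{-1}L_T(x)\,dx$. We first check that
$$\mathbb E_*(L_T(x_0)-T)^2\le CT . \tag{6.12}$$
Let $\varphi$ be a bounded probability density supported by $[0,x_0]$. By reversibility and the spectral theorem,
$$\operatorname{Var}\int_0^T\varphi(X_t)\,dt\le2T\sup\Big\{\Big(\int\varphi F\,d\pi\Big)^2:\int F\,d\pi=0,\ \mathcal E(F)\le1\Big\}.$$
By (6.3), such functions $F$ satisfy $|F(x_0)|\le4$. They are therefore uniformly bounded on the trunk. Letting $\varphi$ concentrate at $x_0$, we get (6.12) from Fatou's lemma.

Let $E$ be a measurable set of local time profiles, and consider the event
$$\Omega_E=\{L_T\in E,\ |L_T(x_0)-T|\le A\sqrt T,\ X_0<x_0,\ X_T<x_0\}.$$
Since the marginal is uniform under $\mathbb P_*$, (6.12) gives
$$\mathbb P_*(L_T\in E)\le\mathbb P_*(\Omega_E)+2\eta+C/A^2 . \tag{6.13}$$

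Under $\mathbb P_*$, and under $\mathbb P_f$ for $\Pi_T$-almost every $f$, the process moves on $[0,x_0)$ as a Brownian motion reflected at $0$. Its excursions to the left of $x_0$ have the same Itô measure $\mathbf n$ in all cases. They are independent of the excursions to the right and of the path before the hitting time $S_0$ of $x_0$. Let $\zeta$ denote the duration of an excursion, and $\tau_y$ the total duration of the left excursions up to local time $y$.

For $T>A^2$, on $\Omega_E$, the time $T$ falls inside a left excursion. The compensation formula for Poisson point processes ([19], Chapter XII) gives
$$\mathbb P_*(\Omega_E)=\int_{|y-T|\le A\sqrt T}dy\int\Psi(y,L)\,Q_y^*(dL),$$
$$\mathbb P_f(\Omega_E)=f(0)\int_{|y-T|\le A\sqrt T}dy\int\Psi(y,L)\,Q^f_y(dL),$$
with the same function $\Psi$ in both formulas. Explicitly,
$$\Psi(y,L)=\int_0^{x_0}dx\ \mathbb E_x\int\mathbf n(de)\,\mathbf 1_{\{0<t<\zeta(e)\}}\mathbf 1_{\{\Lambda\in E\}},\qquad t=T-S_0-\tau_y-\int_{x_0}^1L .$$
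Here $\mathbb E_x$ averages over the initial piece, started at $x$, and over the left excursions up to local time $y$. The profile $\Lambda$ equals $L$ on $[x_0,1]$. On $[0,x_0)$, it is the sum of the local times of the initial piece, of these left excursions, and of $e$ stopped at time $t$.

The Laplace transform of $\tau_y$ is (6.2) with $b=x_0$. The function $\operatorname{Re}\Phi(iz)=\int(1-\cos z\zeta)\,d\mathbf n$ is positive for $z\ne0$. It is of order $z^2$ near $0$ and of order $|z|^{1/2}$ at infinity. By Fourier inversion, $\tau_y$ has a density bounded by $C/\sqrt y$ for $y\ge1$. Since $\int_0^\infty\mathbf n(\zeta>t)\,dt=\Phi'(0)=x_0$, we get
$$0\le\Psi(y,L)\le C/\sqrt y .$$

The range of $y$ has length $2A\sqrt T$. By Lemma 6.4 we obtain, uniformly in $E$,
$$\mathbb P_*(\Omega_E)\le\int\frac{\mathbb P_f(\Omega_E)}{f(0)}\,\Pi_T(df)+o(1)\le\int\mathbb P_f(L_T\in E)\,\Pi_T(df)+o(1),$$
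because $f(0)\to1$ uniformly by (3.1). Insert this in (6.13) and take the supremum over $E$. Letting $T\to\infty$ and then $A\to\infty$ proves (3.2). □

### 6.4. Proof of Theorem 3.2

Apply Theorem 3.1 with $\eta=1/8$. For $T$ large, the distance in (3.2) is at most $1/3$. Let $E=\{\|\hat f-1\|<cr/2\}$, with $c$ as in (3.1). On $E$, we have $\|\hat f-f\|\ge cr/2$ for $\Pi_T$-almost every $f$. By Proposition 2.1, $\mathbb P_*\in\mathcal U$. So, if $\Pi_T$ is carried by $\mathcal H$,
$$R_T(\hat f,\mathcal H)+U_T(\hat f)\ge\frac{c^2r^2}4\Big(\int\mathbb P_f(E)\,\Pi_T(df)+\mathbb P_*(E^c)\Big)\ge\frac{c^2}6\,\frac dT .$$
It remains to choose $d$.

(i) An integration by parts gives $\|f-f_j\|\le2^{-j}\|f'\|$. Also $\|f-f_j\|\le\|f-1\|$. For $a\le1$, (3.1) then yields
$$\|f-f_j\|\le Cr\min(1,d2^{-j})\le Crd^a2^{-ja}.$$
Thus $f\in\mathbb B(a)$ for $d=\lfloor c_1T^{1/(2a+1)}\rfloor$ with $c_1$ small.

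(ii) By (3.1), the drift is bounded by $Cd^{3/2}\sqrt{\ln T/T}$. Take $d=\lfloor c_1(T/\ln T)^{1/3}\rfloor$ with $c_1$ small.

(iii) Take $d=\lfloor T/\ln^3T\rfloor$. □

### 6.5. Proof of Proposition 3.1

Necessity is Theorem 3.2(i). Write $\psi_T=T^{-2a/(2a+1)}$. For sufficiency, it is enough to attain the two pairs of rates $(\psi_T,1/T)$ and $(1/T,\psi_T)$, and to choose between the two estimators for each $T$. The first pair is attained by $\tilde f$, by (2.2) and Proposition 2.1.

For the second pair, let $\check\delta_j$ be the projection of $\hat f_j-\hat f_{j-1}$ on the centered ball of radius $2^{-(j-1)a}$, and put $\check f=1+\sum_{j\ge1}\check\delta_j$. If $f\in\mathbb B(a)$, this ball contains $f_j-f_{j-1}$. Hence
$$\mathbb E\|\check f-f\|^2\le\sum_{j\ge1}\min\big(\nu_j,\ 4\cdot2^{-2(j-1)a}\big),$$
where $\nu_j$ is the integrated variance of $\hat f_j-\hat f_{j-1}$.

Under $\mathbb P_f$, Lemma 6.1 gives $\sum_j\nu_j\le32/T$. Under [GEO], the inequality
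$$|\operatorname{Cov}(t(X_0),t(X_s))|\le2\|t\|_\infty^2\beta_s \tag{6.14}$$
gives $\nu_j\le C2^j/T$. The sum is then $O(\psi_T)$. □

### 6.6. Proof of Theorem 4.1

Put $t=\hat g_1-\hat g_2$ and
$$\nu(t)=\frac3T\int_{2T/3}^Tt(X_s)\,ds-\int tf,\qquad Z=\frac{|\nu(t)|}{\|t\|+T^{-1/2}} .$$
For $i=1,2$, the difference $f^\star-\hat g_i$ is $0$ or $\pm t$. By the definition of $f^\star$,
$$\begin{aligned}\|f^\star-f\|^2&\le\|\hat g_i-f\|^2+2Z\big(\|f^\star-\hat g_i\|+T^{-1/2}\big)\\&\le\|\hat g_i-f\|^2+\tfrac14\|f^\star-\hat g_i\|^2+5Z^2+1/T .\end{aligned}$$
Therefore
$$\|f^\star-f\|^2\le3\|\hat g_i-f\|^2+10Z^2+2/T . \tag{6.15}$$

(i) Lemma 6.1, applied to each of the two windows, gives $\mathbb E\|\hat g_2-f\|^2\le6H/T$ and $\mathbb EZ^2\le6H/T$. Use (6.15) with $i=2$.

(ii) We have $Z^2\le16T$. Making the two windows independent thus changes $\mathbb EZ^2$ by at most $16Te^{-\theta T/3}$. For a fixed $t$ with $\|t\|_\infty\le2$, (6.14) and $f\le2$ give
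$$\mathbb E\nu(t)^2\le\frac6T\int_0^\infty\min\big(2\|t\|^2,8e^{-\theta s}\big)\,ds\le\frac6{\theta T}\Big(2\|t\|^2\ln T+\frac8T\Big).$$
Hence $\mathbb EZ^2\le C\ln T/T$. Use (6.15) with $i=1$.

(iii) The upper bound follows from (i) and (ii) with $\hat g_1=1$.

For the lower bound, put $b=\ln T/(2\theta_0)$ and $\delta=1-e^{-b/T}$, so that $\delta\asymp\ln T/T$. For $T$ large, define two densities on $[0,1]$ by
$$\psi(x)=\frac1\delta\,\chi\Big(\frac x\delta\int\chi\Big),\qquad f=\frac{1-\delta\psi}{1-\delta}.$$
Then $f\in\mathcal F$ and $\|f-1\|^2\ge c\delta$.

Let $X'$ have law $\mathbb P_f$. Take an independent Poisson process of rate $1/T$ on $\mathbb R$, whose points carry independent marks of density $\psi$. If $(t-b,t]$ contains a point, let $X_t$ be the mark of the last one. Otherwise let $X_t=X'_t$. The process $X$ is stationary, with marginal density $(1-\delta)f+\delta\psi=1$.

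We check that $X\in\mathcal U$. Resample the marked points of $(-\infty,0]$. This affects $(X_s)_{s\ge t}$ with probability at most $2\delta$ if $t<b$, and not at all if $t\ge b$. Independently, couple $(X'_s)_{s\ge t}$ with a copy independent of $(X'_s)_{s\le0}$. With $z=e^{-\theta_0t}$, Proposition 2.1 gives
$$\beta_t\le z^2+2\delta(1-z^2)\mathbf 1_{\{t<b\}}\le z^2+4\delta(1-z)\mathbf 1_{\{t<b\}}\le z .$$
The last step holds because $z>T^{-1/2}\ge4\delta$ when $t<b$.

With probability at least $e^{-2}$, independently of $X'$, there is no point in $(-b,T]$. In that case $X=X'$ on $[0,T]$. So every estimator satisfies
$$R_T(\hat f,\mathcal F)+U_T(\hat f)\ge e^{-2}\,\mathbb E_f\big[\|\hat f-f\|^2+\|\hat f-1\|^2\big]\ge\frac{e^{-2}}2\|f-1\|^2\ge c\,\frac{\ln T}T .\qquad\square$$
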